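# Partial correlation graphs for stationary processes with arbitrary spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multivariate stationary process with a positive definite spectral density, partial correlation is known to define a graphoid, and the partial correlation graph has the global Markov property. In this paper, we drop both the density and its positivity and give necessary and sufficient conditions. For every spectral measure, we determine all graphs with respect to which the process is pairwise, locally or globally Markov. If the spectral matrix has corank at most $d$, the global property follows from separation statements between sets of total size at most $d+2$. This bound is sharp, and the known theorem is contained in the case $d=0$. For a purely non-deterministic process, the graphoid property and the global Markov property of the partial correlation graph are equivalent. They hold exactly when the spectral density is block diagonal and all proper principal submatrices of the blocks are positive definite. We also construct a graph that is globally Markov for every process. Finally, we apply the results to multivariate continuous-time autoregressive (MCAR) processes with degenerate noise.

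## 1. Introduction

This paper concerns the undirected graphs that describe the linear dependence between the components of a stationary process. The standard choice is the *partial correlation graph*, in which two components are joined if they remain correlated once the linear effect of all the others has been removed. It goes back to Brillinger (1996) and Dahlhaus (2000), and Fasen-Hartmann and Schenk (2025) developed it in continuous time. Their main results, Propositions 3.11 and 4.8, state that partial correlation defines a graphoid and that the graph has the pairwise, local and global Markov properties. They assume a spectral density that is positive definite at every frequency.

Many natural models violate this assumption. A periodic component puts atoms into the spectral measure, and band-limited signals have densities that vanish on intervals. Factor models, and differential equations in which only some coordinates receive noise, have densities that are singular at every frequency.

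Little is known about partial correlation graphs in these cases. Cao, Lindquist and Picci (2021) and Cao and Li (2025) describe low-rank processes by feedback models and directed networks instead. Peruzzi (2026, Section 5) remarks that conditional independence in low-rank coregionalisation models may be enforced through a null space and a pseudoinverse, but his characterisation requires full rank. The obstacle is the intersection axiom, on which Boege (2025) gives a survey. For partial correlation it holds under conditional linear separation (Eichler, 2007, Proposition A.1), and it may fail for linearly dependent vectors (Jiang, Aragam and Veitch, 2023). For the different independence relation of a matroid, Chen (2023) determines when the gaussoid axioms hold. We know of no necessary and sufficient condition for partial correlation, even for a single singular covariance matrix.

Our approach is easiest to see for a random vector with covariance matrix $\Sigma$. If $\Sigma>0$, the edges are the pairs $\{a,b\}$ with $e_a^\top\Sigma^{-1}e_b\neq0$. If $\Sigma$ is singular, the unit vectors need not belong to its range. We replace them by the vectors of minimal support in the range, and $\Sigma^{-1}$ by the Moore–Penrose inverse. The edges then become larger sets of vertices, which we call *links*. We prove the following for stationary processes.

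1. Whatever its spectral measure, a process is globally Markov with respect to a graph if and only if all its links are connected in that graph (Theorem 4.2). This gives the sharp bound $d+2$ (Corollary 4.3).
2. For a class that contains all purely non-deterministic processes, one explicit block condition is equivalent to the graphoid property and to the global Markov property of the partial correlation graph. For a general process, it is equivalent to each of these properties holding in every frequency band (Theorems 3.6 and 4.5).
3. A regularised partial correlation graph is globally Markov for every process. For the class in 2., we also determine the union of all minimal Markov graphs (Theorem 4.8).

Several ideas come from earlier work. Vectors of minimal support are the elementary vectors of Rockafellar (1969). Lemma A.1 uses the duality between Markov properties and orthogonal complements that is familiar from random fields (Rozanov, 1982). Lemma A.3 is a linear version of a matroid argument going back to Lehman (1964). For discrete random variables, Yeung, Lee and Ye (2002) characterise Markov random fields by the vanishing of an information measure on disconnected sets, and Yeung et al. (2016) deduce when a smallest Markov graph exists. Theorem 4.2 has the same form; the point here is the explicit spectral description of the relevant sets.

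### Structure of the paper

Section 2 introduces the spectral setting and the links. Section 3 characterises the partial correlation relation and its graphoid property. Section 4 treats the Markov properties, and Section 5 applies the results to MCAR processes. Section 6 concludes. The proofs are collected in Appendix A.

### Notation

We put $V=\{1,\dots,k\}$. For a matrix $H$, we write $H^*$ for the conjugate transpose, $H^+$ for the Moore–Penrose inverse and $H_{AB}$ for a submatrix. The symbols $H\ge0$ and $H>0$ mean Hermitian positive semi-definite and positive definite. The support of $x\in\mathbb C^k$ is $\operatorname{supp}x=\{a:x_a\ne0\}$. For a subspace $R\subseteq\mathbb C^k$, we set $R_S=\{x\in R:\operatorname{supp}x\subseteq S\}$. Graphs are simple and undirected with vertex set $V$. A set is *connected in $G$* if the subgraph it induces is connected.

## 2. Preliminaries

Throughout, $\mathcal Y_V=(Y_V(t))_{t\in\mathbb R}$ is an $\mathbb R^k$-valued, centred, wide-sense stationary and mean-square continuous process. It has a spectral representation
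$$Y_V(t)=\int e^{i\lambda t}\,\Phi_V(d\lambda),\qquad \mathbb E[Y_V(t)Y_V(s)^\top]=\int e^{i\lambda(t-s)}\,F(d\lambda).$$
We put $\mu=\operatorname{tr}F$ and $f=dF/d\mu$, choosing a version with $f(\lambda)\ge0$ and $f(-\lambda)=\overline{f(\lambda)}$. The abbreviation a.e. refers to $\mu$. If an ordinary spectral density exists, it equals $f(\lambda)$ a.e. up to a positive scalar factor. Such factors affect none of our conditions, so the ordinary density may then be used in place of $f$.

Let $\mathcal L_C$ be the closed complex span of $\{Y_c(t):c\in C,\ t\in\mathbb R\}$. It consists of the integrals $\int\varphi\,d\Phi_C$ with $\int\varphi f_{CC}\varphi^*\,d\mu<\infty$ (Rozanov, 1967, Chapter I). For a symmetric Borel set $M$, the *band process* $\int_Me^{i\lambda t}\Phi_V(d\lambda)$ has the restriction of $F$ to $M$ as its spectral measure.

**Definition 2.1.** The *defect* of a matrix $H\ge0$ is $d(H)=|\{a:H_{aa}>0\}|-\operatorname{rank}H$. The defect $d$ of $\mathcal Y_V$ is the essential supremum of $d(f(\lambda))$. The process has *constant ranks* if, for every $S\subseteq V$, the rank of $f_{SS}(\lambda)$ is a.e. constant.

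The defect is at most the corank. The processes of Fasen-Hartmann and Schenk (2025) have defect zero and constant ranks. Constant ranks also hold for every *purely non-deterministic* process, that is, whenever the closed spans of $\{Y_a(s):a\in V,\ s\le t\}$, $t\in\mathbb R$, have trivial intersection.

**Lemma 2.2.** *A purely non-deterministic process has constant ranks.*

We now come to the central notion.

**Definition 2.3.** Let $H\ge0$ and $R=\operatorname{ran}H$. A non-zero $x\in R$ is *elementary* if no non-zero vector of $R$ has support strictly contained in $\operatorname{supp}x$. A set $S$ is a *link* of $H$ if either

(a) $S=\operatorname{supp}x$ for an elementary vector $x$, or

(b) $S=\operatorname{supp}x\cup\operatorname{supp}y$ for elementary vectors $x,y$ with disjoint supports, where $\dim R_S=2$ and $x^*H^+y\ne0$.

For $W\subseteq V$, a set is a *link of $\mathcal Y_W$* if it is a link of $f_{WW}(\lambda)$ on a set of positive $\mu$-measure.

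The matrices with a given link form a semialgebraic set, so these sets of frequencies are measurable. If $H>0$, the links are the singletons and the pairs $\{a,b\}$ with $[H^{-1}]_{ab}\neq0$.

**Lemma 2.4.** *Let $H\ge0$ and $R=\operatorname{ran}H$.*

*(a) If $x$ is elementary, then $R_{\operatorname{supp}x}=\mathbb Cx$. Every $R_S$ is spanned by the elementary vectors it contains.*

*(b) Every link of $H$, or of a principal submatrix of $H$, has at most $d(H)+2$ elements.*

**Remark 2.5.** The theorems of Sections 3 and 4 use only the spectral representation and the uniqueness of Fourier–Stieltjes transforms. They therefore hold, with the same proofs, on any locally compact abelian index group (Rudin, 1962), such as $\mathbb Z$ or $\mathbb R^n$. Giving $\mathbb R$ the discrete topology removes the assumption of mean-square continuity as well. The frequencies then range over the Bohr compactification.

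## 3. Partial correlation relation

In this section, $A,B,C,D$ are disjoint subsets of $V$. We first reduce the relation to single frequencies and then describe it by links.

### 3.1. Orthogonal projections without a spectral density

**Definition 3.1.** Let $\varepsilon_{a|C}(t)=Y_a(t)-P_{\mathcal L_C}Y_a(t)$, where $P_{\mathcal L_C}$ is the orthogonal projection. We call $\mathcal Y_A$ and $\mathcal Y_B$ *partially uncorrelated* given $\mathcal Y_C$, and write $A\perp\!\!\!\perp B\mid C$, if
$$\mathbb E\big[\varepsilon_{a|C}(t)\overline{\varepsilon_{b|C}(s)}\big]=0\qquad\text{for all }a\in A,\ b\in B,\ s,t\in\mathbb R .$$

**Remark 3.2.** In the arXiv version of Fasen-Hartmann and Schenk (2025), whose numbering we follow, Definition 3.1 is printed with $s=t$. Their Proposition 3.6 and the results after it use all lags, as does Dahlhaus (2000), and we adopt that reading. The distinction matters, since a differentiable scalar process and its derivative are uncorrelated at equal times.

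The relation is a *graphoid* if it has the following properties.

- (P1) Symmetry: $A\perp\!\!\!\perp B\mid C$ implies $B\perp\!\!\!\perp A\mid C$.
- (P2) Decomposition: $A\perp\!\!\!\perp B\cup C\mid D$ implies $A\perp\!\!\!\perp B\mid D$.
- (P3) Weak union: $A\perp\!\!\!\perp B\cup C\mid D$ implies $A\perp\!\!\!\perp B\mid C\cup D$.
- (P4) Contraction: $A\perp\!\!\!\perp B\mid D$ and $A\perp\!\!\!\perp C\mid B\cup D$ imply $A\perp\!\!\!\perp B\cup C\mid D$.
- (P5) Intersection: $A\perp\!\!\!\perp B\mid C\cup D$ and $A\perp\!\!\!\perp C\mid B\cup D$ imply $A\perp\!\!\!\perp B\cup C\mid D$.

The next proposition is the classical projection formula, with a pseudoinverse in place of the inverse.

**Proposition 3.3.** *We have $P_{\mathcal L_C}Y_a(t)=\int e^{i\lambda t}f_{aC}f_{CC}^+\,d\Phi_C$, and*
$$A\perp\!\!\!\perp B\mid C\quad\Longleftrightarrow\quad f_{AB}-f_{AC}f_{CC}^+f_{CB}=0\quad\text{a.e.}$$
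*Properties (P1)–(P4) hold for every process.*

### 3.2. Characterisations of the relation and of the graphoid property

The following theorem takes the place of the criterion by zeros of the inverse spectral density.

**Theorem 3.4.** *Let $W=A\cup B\cup C$, and let $d$ be the defect of $\mathcal Y_V$. The following are equivalent.*

*(i) $A\perp\!\!\!\perp B\mid C$.*

*(ii) No link of $\mathcal Y_W$ that is contained in $A\cup B$ meets both $A$ and $B$.*

*(iii) $A'\perp\!\!\!\perp B'\mid W\setminus(A'\cup B')$ for all $A'\subseteq A$ and $B'\subseteq B$ with $|A'|+|B'|\le d+2$.*

To decide when (P5) holds, we need one more notion.

**Definition 3.5.** A matrix $H\ge0$ is *tame* if it is block diagonal with respect to some partition of $V$ and every proper principal submatrix of every block is positive definite.

Equivalently, each block is either positive definite or has a kernel spanned by one vector without zero entries.

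**Theorem 3.6.**

*(a) If $f(\lambda)$ is tame a.e., then the partial correlation relation is a graphoid.*

*(b) If $\mathcal Y_V$ has constant ranks, in particular if it is purely non-deterministic, then the converse holds.*

*(c) For an arbitrary process, $f(\lambda)$ is tame a.e. if and only if the relation of every band process is a graphoid.*

**Remark 3.7.** (a) Conditional linear separation, $\mathcal L_{A\cup C}\cap\mathcal L_{B\cup C}=\mathcal L_C$, is not necessary for the graphoid property. Suppose that a tame $f$ has a.e. the singular block $K$, containing distinct vertices $a,b$. For $C=K\setminus\{a,b\}$ we then have $\mathcal L_{C\cup\{a\}}=\mathcal L_{C\cup\{b\}}\ne\mathcal L_C$.

(b) Part (b) of the theorem needs its hypothesis. If $f$ equals a generic positive definite matrix on one band, then no non-trivial statement $A\perp\!\!\!\perp B\mid C$ holds. The relation is then a graphoid, whatever $f$ is elsewhere.

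## 4. Partial correlation graphs

Section 4.1 characterises the Markov properties. Section 4.2 constructs graphs that can be used when the partial correlation graph does not have them.

### 4.1. Exact conditions for the Markov properties

**Definition 4.1.** The *partial correlation graph* $G_{PC}=(V,E_{PC})$ is defined, for $a\ne b$, by
$$\{a,b\}\notin E_{PC}\quad\Longleftrightarrow\quad \{a\}\perp\!\!\!\perp\{b\}\mid V\setminus\{a,b\}.$$
For any graph $G$, with neighbourhoods $\operatorname{ne}(a)$, the *pairwise*, *local* and *global Markov properties* are:

- (P) $\{a\}\perp\!\!\!\perp\{b\}\mid V\setminus\{a,b\}$ for all non-adjacent $a\neq b$.
- (L) $\{a\}\perp\!\!\!\perp V\setminus(\operatorname{ne}(a)\cup\{a\})\mid\operatorname{ne}(a)$ for all $a$.
- (G) $A\perp\!\!\!\perp B\mid C$ for all disjoint $A,B,C$ such that every path from $A$ to $B$ meets $C$.

We call $G$ a *Markov graph* of $\mathcal Y_V$ if (G) holds.

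**Theorem 4.2.** *For every process, $E_{PC}$ is the set of two-element links of $\mathcal Y_V$. For every graph $G$:*

*(a) (P) holds if and only if every two-element link is an edge of $G$.*

*(b) (L) holds if and only if no link with at least two elements induces a subgraph with an isolated vertex.*

*(c) (G) holds if and only if every link is connected in $G$.*

Every family of non-empty sets is the family of links of some process. Indeed, give each set $S$ its own band, on which $f$ is proportional to $\mathbf 1_S\mathbf 1_S^\top$. A bound on the defect, however, restricts the links.

**Corollary 4.3.** *Suppose that $\mathcal Y_V$ has defect at most $d$. Then (G) holds for $G$ if and only if*
$$A\perp\!\!\!\perp B\mid V\setminus(A\cup B)$$
*for all disjoint $A,B$ with no edge between them and $|A|+|B|\le d+2$. In particular, (P) implies (G) if $d=0$, and (L) implies (G) if $d\le1$. For no $d\le k-2$ can $d+2$ be replaced by $d+1$, and (L) does not imply (G) when $d=2$.*

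**Example 4.4.** Let $k\ge3$ and $Y_a(t)=Z_a(t)+\cos(t+\Theta)$, where the Ornstein–Uhlenbeck processes $Z_a$ and the uniform phase $\Theta$ are independent. Then $f(\pm1)=\mathbf 1\mathbf 1^\top/k$, and $f$ is diagonal and positive definite elsewhere. The links are the singletons and $V$. Hence $G_{PC}$ has no edges, while the Markov graphs are exactly the connected graphs.

We can now say exactly when the partial correlation graph has the Markov properties. For a process with constant ranks, let $V_0$ be the set of all $a$ with $e_a\in\operatorname{ran}f(\lambda)$ a.e. These are the components that cannot be recovered linearly from the others.

**Theorem 4.5.**

*(a) Suppose that $\mathcal Y_V$ has constant ranks, for instance that it is purely non-deterministic. The following are equivalent.*

- *(i) (G) holds for $G_{PC}$.*
- *(ii) The partial correlation relation is a graphoid.*
- *(iii) $f(\lambda)$ is tame a.e.*
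- *(iv) There is a partition $V_1,\dots,V_m$ of $V\setminus V_0$, with $m\ge0$, such that $\mathcal Y_{V_0},\dots,\mathcal Y_{V_m}$ are mutually uncorrelated at all lags, $f_{V_0V_0}>0$ a.e., and for $j\ge1$ the kernel of $f_{V_jV_j}$ is a.e. spanned by a vector without zero entries.*

*(b) Under the same assumption, (L) holds for $G_{PC}$ if and only if, a.e., $f_{V_0,V\setminus V_0}=0$ and $\ker f$ has a basis with pairwise disjoint supports.*

*(c) For an arbitrary process, $f(\lambda)$ is tame a.e. if and only if every band process, including $\mathcal Y_V$ itself, satisfies (G) for its own partial correlation graph.*

For a single process without constant ranks, the exact criterion is Theorem 4.2(c), which may involve exponentially many links. Tameness of a matrix, in contrast, can be checked by Gaussian elimination. Unless $\mathrm P=\mathrm{NP}$, no such simplification exists in general.

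**Proposition 4.6.** *Given rational matrices $H_1,H_2\ge0$, let $\mathcal Y_V$ have the spectral density $H_1$ for $|\lambda|\le1$, $H_2$ for $1<|\lambda|\le2$, and zero elsewhere. Deciding whether (G) holds for $G_{PC}$ is coNP-complete.*

### 4.2. Graphs that are always Markov

Let $\Pi(\lambda)=I_k-f(\lambda)f(\lambda)^+$ be the orthogonal projection onto $\ker f(\lambda)$. Join $a\ne b$ whenever $\Pi_{ab}(\lambda)\ne0$. The connected component $[a]$ of $a$ in this graph is the *class* of $a$ at frequency $\lambda$.

**Definition 4.7.** The *regularised graph* $G_R=(V,E_R)$ and the *saturated graph* $G_S=(V,E_S)$ are defined, for $a\ne b$, by
$$\{a,b\}\notin E_R\iff \Pi_{ab}=[f^+]_{ab}=0\ \text{ a.e.},\qquad\quad \{a,b\}\notin E_S\iff [f^+]_{[a][b]}=0\ \text{ a.e.}$$

Since $(f+\epsilon I_k)^{-1}=\epsilon^{-1}\Pi+f^++O(\epsilon)$, an edge is absent from $G_R$ exactly when the corresponding entry of $(f+\epsilon I_k)^{-1}$ tends to zero a.e. as $\epsilon\downarrow0$. If $f>0$ a.e., both graphs equal $G_{PC}$.

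**Theorem 4.8.**

*(a) For every process, $G_R$ is a Markov graph and $E_{PC}\subseteq E_R\subseteq E_S$. Moreover, $G_{PC}$ is the intersection of all Markov graphs.*

*(b) If $\mathcal Y_V$ has constant ranks, then $G_S$ is the union of all inclusion-minimal Markov graphs. In this case, (G) holds for $G_{PC}$ if and only if $E_{PC}=E_R$, and if and only if $E_{PC}=E_S$.*

Thus, for purely non-deterministic processes, $G_R$ always has the global Markov property, and it coincides with $G_{PC}$ whenever $G_{PC}$ has it.

## 5. Partial correlation graphs for MCAR processes with degenerate noise

Let $P(z)=I_kz^p+A_1z^{p-1}+\dots+A_p$ have real coefficients, and suppose that all zeros of $\det P$ have negative real part. Let $\mathcal Y_V$ be the causal MCAR$(p)$ process with this polynomial, driven by a centred Lévy process with covariance matrix $\Sigma_L$. Its spectral density is (Marquardt and Stelzer, 2007)
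$$f(\lambda)=\frac1{2\pi}P(i\lambda)^{-1}\Sigma_L\big(P(i\lambda)^{-1}\big)^*.$$
We allow $\Sigma_L$ to have any rank $r\ge1$. The minors of $f$ are rational functions, so the process has constant ranks. Its defect is at most $k-r$.

The first result extends Proposition 5.3 of Fasen-Hartmann and Schenk (2025), where $r=k$.

**Proposition 5.1.** *Let $\Pi_L$ be the orthogonal projection onto $\ker\Sigma_L$. Join $a\ne b$ unless both*
$$[P(-z)^\top\Sigma_L^+P(z)]_{ab}\qquad\text{and}\qquad[P(-z)^\top\Pi_LP(z)]_{ab}$$
*are the zero polynomial. The resulting graph is a Markov graph of $\mathcal Y_V$.*

**Proposition 5.2.** *Suppose that $\ker\Sigma_L$ is spanned by a real vector $u\ne0$. Let $S$ be the set of all $a$ for which $u^\top P(z)e_a$ is not the zero polynomial. Then (L) for $G_{PC}$, (G) for $G_{PC}$ and the graphoid property are each equivalent to $\mathcal Y_S$ and $\mathcal Y_{V\setminus S}$ being uncorrelated at all lags.*

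For generic coefficients we can list all Markov graphs. A graph on $k>r$ vertices is *$r$-connected* if it stays connected whenever fewer than $r$ vertices are deleted.

**Proposition 5.3.** *Let $r<k$ and $\Sigma_L=\Gamma\Gamma^\top$ with $\Gamma\in\mathbb R^{k\times r}$. Suppose that all $r\times r$ minors of $A_p^{-1}\Gamma$ are non-zero, which excludes only a proper algebraic set of matrices $A_p$. Then the Markov graphs of $\mathcal Y_V$ are exactly the $r$-connected graphs. The graph $G_{PC}$ is complete if $r=k-1$ and has no edges if $r\le k-2$.*

A related connection between general position and connectivity is due to Lovász, Saks and Schrijver (1989).

**Example 5.4.** Consider the Ornstein–Uhlenbeck process
$$dY_1=-Y_1\,dt+dL_1,\qquad dY_2=(Y_1-Y_2)\,dt,\qquad dY_3=(Y_2-Y_3)\,dt+dL_3$$
with $\Sigma_L=\operatorname{diag}(1,0,1)$. The elementary vectors are the multiples of $x=(1+i\lambda,1,0)^\top$ and of $e_3$, and $x^*f^+e_3=-2\pi(1+i\lambda)$. The links are therefore $\{3\}$, $\{1,2\}$ and $\{1,2,3\}$. The graph $G_{PC}$ has the single edge $\{1,2\}$ and violates (L): it isolates $\mathcal Y_3$ from the component that drives it. The minimal Markov graphs are the paths $1-2-3$ and $2-1-3$, and Proposition 5.1 returns the first.

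## 6. Conclusion

The links of a stationary process determine all of its Markov graphs, with no assumption on the spectral measure. For purely non-deterministic processes, the partial correlation graph is one of them exactly when the spectral density is tame. Positive definiteness can thus be weakened to tameness and no further. Beyond that point, the regularised graph still has the global Markov property. We have not considered estimation, which is a separate problem because the links can change under arbitrarily small perturbations of a singular spectrum.

## Appendix A. Proofs

### A.1. Proofs of Section 2

**Proof of Lemma 2.2.** A purely non-deterministic process has a spectral density of the form $\Psi\Psi^*$, where the entries of $\Psi$ are boundary values of functions in the Hardy space $H^2$ of a half-plane (Rozanov, 1967, Chapter III). The Nevanlinna class is an algebra containing $H^2$, so it contains every minor of $\Psi$. A function in this class either vanishes identically or has non-zero boundary values Lebesgue-almost everywhere (Duren, 1970, Chapter 2). Hence the rows of $\Psi$ indexed by $S$ have a.e. constant rank, and this is the rank of $f_{SS}$. ∎

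**Proof of Lemma 2.4.** (a) Let $x$ be elementary and $y\in R_{\operatorname{supp}x}$. Subtracting a multiple of $x$ cancels one entry of $y$ in $\operatorname{supp}x$, so the difference is zero by minimality. Next, for any non-zero $y\in R_S$ there is an elementary $x$ with $\operatorname{supp}x\subseteq\operatorname{supp}y$. Subtracting a multiple of $x$ shrinks the support of $y$, and induction gives the second claim.

(b) Let $V'=\{a:H_{aa}>0\}$. Then $R$ is a subspace of codimension $d(H)$ in $\mathbb C^{V'}$. A link $S$ lies in $V'$, so $2\ge\dim R_S\ge|S|-d(H)$. Furthermore, $d(H)=\dim\ker H_{V'V'}$. Since $H\ge0$, kernel vectors of a principal submatrix extend by zero to kernel vectors of $H$. So passing to a principal submatrix does not increase the defect. ∎

### A.2. Proofs of Section 3

We use the following notation in the rest of the appendix. For $H\ge0$, equip $R=\operatorname{ran}H$ with the inner product $\langle x,y\rangle=y^*H^+x$. The columns $h_a=He_a$ satisfy
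$$\langle x,h_a\rangle=x_a,\qquad x\in R.\tag{A.1}$$
Let $U_C=\operatorname{span}\{h_c:c\in C\}$, and let $Q_C$ be the orthogonal projection of $R$ onto $U_C$. By (A.1),
$$R\ominus U_C=R_{V\setminus C},\qquad \dim R_{V\setminus C}=\operatorname{rank}H-\operatorname{rank}H_{CC}.\tag{A.2}$$
Since $H\ge0$, we have $H_{CC}H_{CC}^+H_{Cb}=H_{Cb}$. Thus $h_b-H_{VC}H_{CC}^+H_{Cb}$ vanishes on $C$, and so it equals $(I-Q_C)h_b$. It follows that
$$H_{ab}-H_{aC}H_{CC}^+H_{Cb}=\big\langle(I-Q_C)h_b,(I-Q_C)h_a\big\rangle .$$
We write $A\perp_HB\mid C$ if this vanishes for all $a\in A$ and $b\in B$. This says that $(I-Q_C)h_a$ is orthogonal to $U_{B\cup C}$ for all $a\in A$, so
$$A\perp_HB\mid C\quad\Longleftrightarrow\quad Q_{B\cup C}h_a=Q_Ch_a\ \text{ for all }a\in A.\tag{A.3}$$

**Proof of Proposition 3.3.** The function $\varphi=f_{aC}f_{CC}^+$ is measurable, because $H^+=\lim_{\epsilon\downarrow0}(H^2+\epsilon I)^{-1}H$. It satisfies $\varphi f_{CC}\varphi^*=f_{aC}f_{CC}^+f_{Ca}\le f_{aa}$, so $\int e^{i\lambda t}\varphi\,d\Phi_C$ belongs to $\mathcal L_C$. Since $f_{aC}-\varphi f_{CC}=0$, its difference from $Y_a(t)$ is orthogonal to all $Y_c(s)$ with $c\in C$. This proves the projection formula. Consequently,
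$$\mathbb E\big[\varepsilon_{a|C}(t)\overline{\varepsilon_{b|C}(s)}\big]=\mathbb E\big[\varepsilon_{a|C}(t)Y_b(s)\big]=\int e^{i\lambda(t-s)}\big(f_{ab}-f_{aC}f_{CC}^+f_{Cb}\big)\,d\mu .$$
By the uniqueness of Fourier–Stieltjes transforms, $A\perp\!\!\!\perp B\mid C$ holds if and only if $A\perp_{f(\lambda)}B\mid C$ holds a.e.

It remains to check (P1)–(P4) for $\perp_H$. The first two are immediate. Because $U_D\subseteq U_{B\cup D}\subseteq U_{B\cup C\cup D}$, the equation $Q_{B\cup C\cup D}h_a=Q_Dh_a$ holds if and only if both sides equal $Q_{B\cup D}h_a$. By (A.3), this gives (P4) and, after exchanging $B$ and $C$, also (P3). ∎

**Lemma A.1.** *Let $H\ge0$, and let $V$ be the disjoint union of $A$, $B$ and $C$. The following are equivalent.*

*(i) $A\perp_HB\mid C$.*

*(ii) $R_{A\cup B}$ is the orthogonal sum of $R_A$ and $R_B$.*

*(iii) No link of $H$ that is contained in $A\cup B$ meets both $A$ and $B$.*

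*Proof.* (i)⇔(ii). Put $T=R_{A\cup B}$. By (A.2), $I-Q_C$ is the projection onto $T$. By (A.1), a vector $x\in T$ is orthogonal to $(I-Q_C)h_a$ for all $a\in A$ if and only if $x\in R_B$. These residuals therefore span $T\ominus R_B$. Likewise, the residuals indexed by $B$ span $T\ominus R_A$. So (i) is equivalent to $T\ominus R_B\subseteq R_A$. As $R_A\cap R_B=\{0\}$, we have $\dim R_A\le\dim(T\ominus R_B)$. The inclusion is thus equivalent to equality, which is (ii).

(ii)⇒(iii). By (ii) and minimality, each elementary vector in $T$ lies in $R_A$ or in $R_B$. A link in $A\cup B$ that meets both sets would thus be of type (b), with one vector in $R_A$ and the other in $R_B$. These vectors are orthogonal, a contradiction.

(iii)⇒(ii). Considering links of type (a), we see that each elementary vector in $T$ lies in $R_A$ or in $R_B$. By Lemma 2.4(a), $T=R_A+R_B$. Let $x\in R_A$ and $y\in R_B$ be elementary, and put $S=\operatorname{supp}x\cup\operatorname{supp}y$. Splitting a vector of $R_S$ into its parts in $R_A$ and $R_B$ shows that $R_S=\mathbb Cx+\mathbb Cy$. Since $S$ is not a link, $\langle x,y\rangle=0$. By Lemma 2.4(a) again, $R_A$ is orthogonal to $R_B$. ∎

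**Proof of Theorem 3.4.** Apply Proposition 3.3, and Lemma A.1 with $H=f_{WW}(\lambda)$. As $W$ has only finitely many subsets, this gives (i)⇔(ii). Properties (P1) and (P3) give (i)⇒(iii). Finally, let $S$ be a link that violates (ii). Then $|S|\le d+2$ by Lemma 2.4(b). By the equivalence already proved, $A'=S\cap A$ and $B'=S\cap B$ violate (iii). ∎

**Proof of Theorem 3.6(a).** We first show that the links of a tame matrix $H$ have at most two elements. Both $R$ and $H^+$ decompose along the blocks, so every link lies within one block $K$. If the block is positive definite, its elementary supports are singletons, and the claim follows. Otherwise, $R_K$ is defined by one linear equation with no zero coefficient, so $\dim R_S=|S|-1$ for all non-empty $S\subseteq K$. The elementary supports in $K$ are then the pairs. A union $S$ of two disjoint pairs has $\dim R_S=3$, so $K$ contains no link of type (b).

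Principal submatrices of tame matrices are tame. Hence all links of all subprocesses have at most two elements. Assume the premises of (P5) and put $W=A\cup B\cup C\cup D$. By Theorem 3.4, no pair consisting of a vertex of $A$ and a vertex of $B\cup C$ is a link of $\mathcal Y_W$. So no link meets both $A$ and $B\cup C$, and Theorem 3.4 gives the conclusion of (P5). ∎

Parts (b) and (c) are proved together with Theorem 4.5.

### A.3. Proofs of Section 4

**Proof of Theorem 4.2.** We apply Theorem 3.4 with $W=V$. Taking $A=\{a\}$ and $B=\{b\}$ gives the description of $E_{PC}$ and (a). Taking $A=\{a\}$ and $C=\operatorname{ne}(a)$ shows that (L) fails at $a$ exactly when some link contains $a$, at least one other vertex, and no neighbour of $a$. This is (b).

For (c), suppose that a link $S$ is disconnected. Split it into non-empty sets $A,B$ with no edge between them. Then $V\setminus S$ separates $A$ from $B$, but $A\perp\!\!\!\perp B\mid V\setminus S$ fails.

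Conversely, suppose that all links are connected and that $C$ separates $A$ from $B$. Let $A'$ be the union of the components of $G-C$ that meet $A$, and put $B'=V\setminus(A'\cup C)\supseteq B$. No connected subset of $A'\cup B'$ meets both $A'$ and $B'$. Hence $A'\perp\!\!\!\perp B'\mid C$, and (P1) and (P2) give $A\perp\!\!\!\perp B\mid C$. ∎

**Proof of Corollary 4.3.** The stated conditions are instances of (G). If (G) fails, some link is disconnected, and it has at most $d+2$ elements. Splitting it as in the previous proof gives a violated condition. For $d=0$, the conditions are (P). For $d\le1$, a disconnected link has two or three elements and hence an isolated vertex, so (L) fails.

For sharpness, let $g>0$ be a scalar spectral density, and let $(Z,Z')$ have the density $g\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$. Choose disjoint non-empty sets $S_1,S_2$ of total size $d+2$. Put $Y_a=Z$ for $a\in S_1$ and $Y_a=Z'$ for $a\in S_2$. Let each remaining component have density $g$ and be uncorrelated with all others. The defect is $d$, and the links are $S_1$, $S_2$, $S_1\cup S_2$ and the remaining singletons.

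Let $G$ consist of cliques on $S_1$ and on $S_2$. The only disconnected link is $S_1\cup S_2$. So (G) fails, although by Theorem 3.4 all conditions with $|A|+|B|\le d+1$ hold. If $|S_1|=|S_2|=2$, then $d=2$, and (L) holds by Theorem 4.2(b). ∎

**Proof of Theorem 4.5 and of Theorem 3.6(b), (c).** In Steps 1–3 we assume constant ranks and write $H=f(\lambda)$, with $\lambda$ outside a suitable null set.

*Step 1: the shape of $G_{PC}$.* The elementary supports are the minimal sets $S$ with $R_S\ne\{0\}$. By (A.2), they do not depend on $\lambda$. Those of size one are the singletons in $V_0$, and by minimality all others avoid $V_0$. A two-element link is therefore either contained in $V_0$ or an elementary support outside $V_0$. In particular, $G_{PC}$ has no edge between $V_0$ and its complement. Let $V_1,\dots,V_m$ be its components outside $V_0$.

If $w\in\ker H$, then $w^*x=0$ for all $x\in R$. Applying this to the vectors $e_a$ with $a\in V_0$, and to the elementary vectors supported on the edges within $V_j$, we obtain:
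$$\text{every }w\in\ker H\text{ vanishes on }V_0,\text{ and on each }V_j\text{ it vanishes everywhere or nowhere.}\tag{A.4}$$

*Step 2: part (a).* The implication (iv)⇒(iii) is clear, and (iii)⇒(ii) is Theorem 3.6(a). For a graphoid, (P) implies (G) (Lauritzen, 1996, Theorem 3.7), which gives (ii)⇒(i).

Assume (i). The empty set separates any two of $V_0,\dots,V_m$. So these subprocesses are mutually uncorrelated and $H$ is block diagonal. By (A.4), $H_{V_0V_0}>0$. For $j\ge1$, the block $H_{V_jV_j}$ is singular, since otherwise $e_a\in R$ for $a\in V_j$. By (A.4), its non-zero kernel vectors have no zero entry, which forces the kernel to be one-dimensional. This proves (iv). Theorem 3.6(b) is the implication (ii)⇒(iii).

*Step 3: part (b).* By (A.3), (L) means that $Q_{V\setminus\{a\}}h_a\in U_{\operatorname{ne}(a)}$ a.e., for every $a$. Assume this.

For $a\in V_j$ with $j\ge1$, we have $R_{\{a\}}=\{0\}$, so $h_a=Q_{V\setminus\{a\}}h_a\in U_{\operatorname{ne}(a)}$. This linear relation between columns is a non-zero kernel vector supported in $V_j$. Choose one for each $j$. By (A.4), these vectors form a basis of $\ker H$.

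For $a\in V_0$, the vector $h_a-Q_{V\setminus\{a\}}h_a$ lies in $U_{V_0}$. It is the projection of $h_a$ onto $R_{\{a\}}=\mathbb Ce_a$, and it is non-zero because $\langle e_a,h_a\rangle=1$. Hence $\mathbb C^{V_0}\subseteq U_{V_0}$, and the two spaces are equal by dimension. The columns $h_c$ with $c\in V_0$ are thus supported in $V_0$, so $H_{V_0,V\setminus V_0}=0$.

Conversely, assume the two conditions. The supports $K_1,\dots,K_n$ of the kernel basis partition $V\setminus V_0$. Every pair within a set $K_j$ is an elementary support, and hence an edge. For $a\in K_j$ we get $h_a\in U_{K_j\setminus\{a\}}\subseteq U_{\operatorname{ne}(a)}$, so (L) holds at $a$.

Now let $a\in V_0$. A link that contains $a$ and another vertex has the form $\{a\}\cup\operatorname{supp}y$, where $y$ is elementary and $e_a^*H^+y\ne0$. Since $[H^+]_{V_0,V\setminus V_0}=0$, the support of $y$ meets $V_0$ and is therefore a singleton. So the link is an edge, and (L) holds at $a$ by Theorem 3.4.

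*Step 4: arbitrary processes.* If $f$ is tame a.e., the same is true for every band process. Each band process is then a graphoid by Theorem 3.6(a), and hence satisfies (G) for its partial correlation graph. For the converses, partition the frequencies according to the value of $(\operatorname{rank}f_{SS}(\lambda))_{S\subseteq V}$. This gives finitely many symmetric Borel sets whose band processes have constant ranks. If each of these processes is a graphoid, or each satisfies (G), then $f$ is tame a.e. by Step 2. ∎

**Proof of Proposition 4.6.** By Proposition 3.3, one can compute $G_{PC}$ and test a given separation statement in polynomial time. So the problem is in coNP.

For hardness we use the NP-complete subset sum problem (Garey and Johnson, 1979): given positive integers $u_1,\dots,u_n,t$, is there a set $J$ with $\sum_{j\in J}u_j=t$? We may assume that neither a singleton nor $\{1,\dots,n\}$ is a solution. Put $M=I_n-t^{-1}u\mathbf 1^\top$. Then
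$$\det M_{JJ}=1-t^{-1}\sum_{j\in J}u_j ,$$
so $M$ is invertible and has non-zero diagonal entries.

Let $k=2n$. Let $G$ consist of cliques on $\{1,\dots,n\}$ and on $\{n+1,\dots,2n\}$, together with the edges $\{j,n+j\}$. With its adjacency matrix $A_G$, set
$$H_1=\begin{pmatrix}I_n\\M\end{pmatrix}\begin{pmatrix}I_n\\M\end{pmatrix}^{\!\top},\qquad H_2=(2nI_k+A_G)^{-1}.$$
By diagonal dominance $H_2>0$, and its links are the singletons and the edges of $G$.

The range of $H_1$ is $R=\{(z,Mz):z\in\mathbb C^n\}$. The disconnected sets of $G$ are the sets $S=J\cup(n+J')$ with $J,J'\subseteq\{1,\dots,n\}$ non-empty and disjoint. A non-zero vector $(z,Mz)\in R_S$ satisfies $M_{JJ}z_J=0$ with $z_J\neq0$, so $J$ is then a solution. Since singletons are not solutions, no non-edge of $G$ is a link, and $G_{PC}=G$. If there is no solution at all, every link is connected and (G) holds.

If $J$ is a solution, let $z$ agree with $u$ on $J$ and vanish elsewhere. Then $Mz=z-u$ vanishes on $J$. Hence $R_S\ne\{0\}$ when $J'$ is the complement of $J$. Because $M$ is invertible, the support of an elementary vector in $R_S$ meets both cliques. It is a disconnected link, so (G) fails. ∎

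The proof of Theorem 4.8 needs two further lemmas.

**Lemma A.2.** *Let $H\ge0$. Suppose that $N\ge0$ satisfies $\ker N=\operatorname{ran}H$, and that $K$ satisfies $HKH=H$. If $N_{ab}=K_{ab}=0$ for all $a\ne b$ that are non-adjacent in $G$, then every link of $H$ is connected in $G$.*

*Proof.* Let $x$ be elementary. Suppose that its support splits into non-empty sets $A,B$ with no edge between them, and write $x=x^A+x^B$ accordingly. Then
$$0=x^*Nx=(x^A)^*Nx^A+(x^B)^*Nx^B .$$
Hence $x^A\in\ker N=R$, contradicting minimality. So elementary supports are connected. For a link of type (b), write $x=Hv$ and $y=Hw$. Then $x^*Ky=v^*Hw=x^*H^+y\ne0$, so an edge joins the two supports. ∎

We define the classes of $H$ from $\Pi=I-HH^+$ as in Section 4.2. A set $S$ is a union of classes if and only if $\Pi$ commutes with the coordinate projection onto $S$, that is, if and only if $R=R_S+R_{V\setminus S}$. In particular, the support of an elementary vector lies in one class. If $H_{aa}=0$, then $[a]=\{a\}$ and row $a$ of $H^+$ vanishes.

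**Lemma A.3.** *If $H_{aa}>0$, then the elementary vectors $x$ with $x_a\ne0$ span $R_{[a]}$, and their supports cover $[a]$.*

*Proof.* Let $X$ be the span of these vectors and $S$ the union of their supports. As $h_a\in R$ has a non-zero entry at $a$, Lemma 2.4(a) gives $a\in S\subseteq[a]$.

We claim that every elementary $y$ whose support $T$ meets $S$ belongs to $X$. Given the claim, every elementary support lies in $S$ or in its complement. So $S$ is a union of classes, which gives $S=[a]$ and $R_{[a]}=X$.

The claim is clear if $a\in T$, so let $a\notin T$. Among the elementary vectors $x$ with $x_a\ne0$ whose support meets $T$, choose one with $|\operatorname{supp}x\setminus T|$ minimal. We show that
$$z\in R,\quad z_a\ne0,\quad \operatorname{supp}z\subseteq\operatorname{supp}x\cup T\qquad\Longrightarrow\qquad\operatorname{supp}z\setminus T=\operatorname{supp}x\setminus T.\tag{A.5}$$
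By Lemma 2.4(a), there is an elementary $v$ with $a\in\operatorname{supp}v\subseteq\operatorname{supp}z$. Its support meets $T$, since otherwise it would be a proper subset of $\operatorname{supp}x$. The choice of $x$ now gives (A.5).

Take $c\in\operatorname{supp}x\cap T$. Choose an elementary $x'$ with $x'_a=x_a$ whose support lies in that of $x-(x_c/y_c)y$. In particular, $x'_c=0$. Suppose that $x'_b\ne x_b$ for some $b\notin T$. Then $b\in\operatorname{supp}x\setminus T$, and $z=x'_bx-x_bx'$ has $z_a\ne0$ and $z_b=0$. This contradicts (A.5). Hence $x-x'$ is supported in $T$, and it is non-zero at $c$. By Lemma 2.4(a), $y$ is a multiple of $x-x'\in X$. ∎

**Proof of Theorem 4.8.** (a) Lemma A.2, with $N=\Pi(\lambda)$ and $K=f(\lambda)^+$, and Theorem 4.2(c) show that $G_R$ is a Markov graph.

Every Markov graph satisfies (P) and so contains $E_{PC}$. If $\{a,b\}\notin E_{PC}$, remove this edge from the complete graph. The only disconnected set is then $\{a,b\}$, which is not a link, so we obtain a Markov graph. Thus $G_{PC}$ is the intersection of all Markov graphs.

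For $E_R\subseteq E_S$, let $H=f(\lambda)$ and $a\ne b$. If $[H^+]_{ab}\ne0$, then $[H^+]_{[a][b]}\ne0$. If $\Pi_{ab}\ne0$, then $[a]=[b]$ and $H_{aa}>0$. So there is a non-zero $x\in R_{[a]}$, and $x^*H^+x>0$ gives $[H^+]_{[a][b]}\neq0$ again.

(b) Every link is a clique of $G_S$. Indeed, each elementary support lies in one class, and $x^*H^+y\neq0$ forces the block of $H^+$ between the classes of $x$ and $y$ to be non-zero; this includes the case $x=y$. By Theorem 4.2(c), a Markov graph therefore remains one when its edges outside $E_S$ are deleted. So every minimal Markov graph is contained in $G_S$.

Conversely, let $\{a,b\}\in E_S$, and consider a frequency at which $[H^+]_{[a][b]}\ne0$. There $H_{aa},H_{bb}>0$. We construct a link $S=A\cup B$, with $A$ and $B$ disjoint, $a\in A$ and $b\in B$.

- If $[a]=[b]$, Lemma A.3 gives an elementary support $S$ containing $a$ and $b$. Put $A=\{a\}$ and $B=S\setminus\{a\}$. The only elementary support within $S$ is $S$ itself.
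- If $[a]\ne[b]$, note that $H^+=(I-\Pi)H^+(I-\Pi)$ and that $I-\Pi$ maps $\mathbb C^{[a]}$ into $R_{[a]}$ and $\mathbb C^{[b]}$ into $R_{[b]}$. So these two subspaces of $R$ are not orthogonal. By Lemma A.3, there are elementary $x,y$ with $x_a\ne0$, $y_b\ne0$ and $x^*H^+y\ne0$. Let $A$ and $B$ be their supports. They lie in different classes, so $R_S=\mathbb Cx+\mathbb Cy$. Hence $S$ is a link, and the only elementary supports within it are $A$ and $B$.

There are finitely many pairs $(A,B)$, so one of them occurs on a set of positive measure. For this pair, $S$ is a link of $\mathcal Y_V$. By constant ranks, the elementary supports are a.e. independent of the frequency, and every link is a union of them. So no proper subset of $S$ that meets both $A$ and $B$ is a link of $\mathcal Y_V$.

Let $G$ be the complete graph with all edges between $A$ and $B$ removed, except $\{a,b\}$. Its disconnected sets are proper subsets of $S$ that meet both $A$ and $B$. Hence $G$ is a Markov graph. Every Markov subgraph of $G$ must connect $S$ and therefore contains $\{a,b\}$. In particular, some minimal Markov graph contains this edge.

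Finally, if $G_{PC}$ is a Markov graph, then by (a) it is the only minimal one, so $E_{PC}=E_R=E_S$. Conversely, either of the two equalities gives $G_{PC}=G_R$, which is a Markov graph. ∎

### A.4. Proofs of Section 5

**Proof of Proposition 5.1.** We have $P(i\lambda)^*=P(-i\lambda)^\top$ and $\operatorname{ran}f(\lambda)=P(i\lambda)^{-1}\operatorname{ran}\Sigma_L$. Put
$$N=P(i\lambda)^*\Pi_LP(i\lambda),\qquad K=2\pi P(i\lambda)^*\Sigma_L^+P(i\lambda).$$
Then $N\ge0$, $\ker N=\operatorname{ran}f(\lambda)$ and $f(\lambda)Kf(\lambda)=f(\lambda)$. Lemma A.2 and Theorem 4.2(c) give the claim. ∎

**Proof of Proposition 5.2.** The kernel of $f(\lambda)$ is spanned by $P(i\lambda)^*u$, whose support is $S$ for all but finitely many $\lambda$. Hence $V_0=V\setminus S$. By Theorem 4.5(b), (L) holds if and only if $f_{S,V\setminus S}=0$ a.e. The defect is at most one, so (L) is equivalent to (G) by Corollary 4.3. By Theorem 4.5(a), (G) is equivalent to the graphoid property. ∎

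**Proof of Proposition 5.3.** The matrix $A_p=P(0)$ is invertible. As $A_p$ ranges over all invertible matrices, $A_p^{-1}\Gamma$ ranges over all $k\times r$ matrices of rank $r$. So the hypothesis excludes only a proper algebraic set.

The $r\times r$ minors of $P(i\lambda)^{-1}\Gamma$ are rational in $\lambda$ and non-zero at $\lambda=0$. Hence, for all but finitely many $\lambda$, any $r$ rows of this matrix are linearly independent. Its range is $R=\operatorname{ran}f(\lambda)$, so
$$\dim R_S=\max\{0,\ |S|-(k-r)\}.$$
The elementary supports are therefore exactly the sets of size $k-r+1\ge2$, and no link is smaller. This gives the statement on $G_{PC}$.

If all sets of size $k-r+1$ are connected in $G$, then so is every larger set, since any two of its vertices lie in a subset of that size. Thus all links are connected if and only if all sets with at least $k-r+1$ elements are connected. This is $r$-connectivity, and Theorem 4.2(c) completes the proof. ∎
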